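# Statistical and computational limits of estimation under the best nonlinear transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary single-index model, an $s$-sparse unit vector in $\mathbb R^p$ is observed through $n$ bits, each a noisy function of one Gaussian projection. We ask how many bits are needed to reach error $\varepsilon$ under the best possible link function. If $C$ is the capacity of the noise, the statistical answer is asymptotically $s[\log(p/s)+\log(1/\varepsilon)]/C$. For efficient methods the sum becomes a product. When $s$ and $\log(1/\varepsilon)$ are $p^{o(1)}$, we construct a link and a polynomial-time estimator that use $(2+o(1))\,s\log p\,\log(1/\varepsilon)/C$ samples. We prove a low-degree lower bound with the same constant that holds for every link, and indeed for every memoryless quantizer or channel. For dense vectors there is no gap: the same link attains the Shannon limit $p\log(1/\varepsilon)/C$ in polynomial time. Both estimators tolerate a further nonlinear transform that is unknown to them.

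## 1 Introduction

Let $X\sim\mathcal N(0,I_p)$, and let $Y\in\{-1,1\}$ satisfy
$$
\mathbb P(Y=1\mid X=x)=\tfrac12+\tfrac12 f(\langle x,\beta^*\rangle). \tag{1.1}
$$
Here $f:\mathbb R\to[-1,1]$ is the *link function*, and $\beta^*$ belongs to the set $\mathcal B$ of unit vectors with at most $s$ nonzero entries. The task is to estimate $\beta^*$ from $n$ independent copies $(y_i,x_i)$ of $(Y,X)$.

Yi, Wang, Caramanis and Liu (2015) measured estimators in this model against an unusual benchmark, the minimax risk under the *least challenging link*:
$$
\mathcal R(n,m,\mathcal B)=\inf_{|f|\le 1-m}\ \inf_{\hat\beta}\ \sup_{\beta^*\in\mathcal B}\ \mathbb E\|\hat\beta-\beta^*\|_2 . \tag{1.2}
$$
For Lipschitz links with margin $m>0$, they proved a lower bound of order $\sqrt{s\log(p/s)/n}$. They noted that the sign link does better, and asked what happens at zero margin. They also asked what can be achieved in polynomial time.

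We study (1.2) over all measurable links and for every $m\in[0,1)$. The question is then how much one memoryless bit per Gaussian measurement can reveal, and how much of that an efficient algorithm can use.

**Main contributions.** Let $H$ be the binary entropy in nats, and let $C_m=\log2-H(m/2)$. As $\varepsilon\to0$, the leading-order sample size under the best link is as follows.

| | Any estimator | Efficient estimators |
|---|---|---|
| Dense, $s=p$ | $p\log(1/\varepsilon)/C_m$ | $p\log(1/\varepsilon)/C_m$ |
| Sparse, with $s$ and $\log(1/\varepsilon)$ both $p^{o(1)}$ | $s\,[\log p+\log(1/\varepsilon)]/C_m$ | $2s\,\log p\cdot\log(1/\varepsilon)/C_m$ |

Our main result is the lower right entry. Theorem 3.4 attains it in polynomial time. Theorem 3.6 shows that no link improves on it in the low-degree model, up to degree of order $s/\log^2(n+s)$. The lower bound also covers any number of bits per measurement, dithering, and a different quantizer for each sample. The two bounds agree up to a constant for all $s\le p^{1/2-\eta}$.

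The gap in accuracy is large. With $\kappa s\log p/C_m$ samples and $\kappa$ a large constant, the risk (1.2) is $p^{1-\kappa+o(1)}$. The efficient error stays at roughly $e^{-\kappa/2}$.

Both sides rest on one observation: a link has a fixed amount of information to divide among the $\log(1/\varepsilon)$ scales of precision. Some scale receives no more than the average share, and the support of $\beta^*$ can be hidden at that scale. A link that divides its information evenly can be decoded one scale at a time.

The low-degree statements are unconditional. Reading them as hardness for all polynomial-time algorithms relies on the low-degree heuristic, which we discuss in Section 3.6.

**Related works.** For sign, logistic and one-bit phase retrieval links, efficient algorithms attain the optimal rates up to logarithms (Jacques et al., 2013; Matsumoto and Mazumdar, 2024, 2025; Chen and Yuan, 2024). These rates are never faster than $s/n$. Exponential decay is known when the encoder has memory, through adaptive thresholds (Baraniuk et al., 2017) or noise shaping (Chou and Güntürk, 2016).

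Closest to our upper bounds is Boufounos (2012), who obtained exponential decay from periodic memoryless quantizers without an efficient decoder. The upper bound in Theorem 3.5 adapts his covering argument. Decoding such quantizers from coarse to fine is also his idea (Boufounos, 2011). Kamilov, Goyal and Rangan (2012) used message passing to decode and tune non-monotone quantizers. Spreading information evenly is an instance of curve matching in coding theory (Ashikhmin et al., 2004; Joseph and Barron, 2014). To our knowledge, no earlier link in (1.1) was known to be efficiently decodable at capacity.

Goyal, Fletcher and Rangan (2008) observed that ordinary scalar quantization of compressive measurements wastes a logarithmic factor in bits. Our results indicate that, with Gaussian measurements and efficient decoding, no memoryless quantizer removes this factor.

Known computational lower bounds for single-index models concern weak recovery when low-order Hermite coefficients vanish (Damian et al., 2024; Chen et al., 2026). A well-chosen link avoids them. Closest to our lower bound is Bandeira et al. (2022), who obtain the threshold $2s\log p$ for sparse *linear* regression with $s=p^{o(1)}$. We borrow their idea of conditioning the planted law. We also use coordinate degree (Hopkins, 2018; Kunisky, 2024).

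## 2 Example models

Our links have the form $f=g\circ\varphi$. The *folding map* $\varphi$ sends $\mathbb R$ to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ and is chosen by us. The *transform* $g:\mathbb T\to[-1,1]$ describes the quantizer and its noise, and is unknown to the estimator.

### 2.1 Flipped one-bit quantization

Recording the half-circle that contains the phase, and flipping the bit with probability $p_{\rm e}<1/2$, gives
$$
g(\theta)=(1-2p_{\rm e})\,\mathrm{sign}(\sin\theta). \tag{2.1}
$$
The margin is $m=2p_{\rm e}$. This transform attains the right column of the table.

### 2.2 Unknown comparators

A comparator with an unknown offset and unknown additive noise gives $g(\theta)=g_0(\sin\theta)$, where $g_0$ is an unknown nondecreasing function. Logistic and probit responses are special cases.

### 2.3 General memoryless measurements

For the computational lower bound we allow conditionally independent responses
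$$
y_i\sim P_i(\,\cdot\mid\langle x_i,\beta^*\rangle), \tag{2.2}
$$
where the $P_i$ are arbitrary Markov kernels into standard Borel spaces. Any known dither is treated as part of $y_i$. The *total information* is
$$
I_{\rm tot}=\sum_{i=1}^n I(\langle x_i,\beta^*\rangle;\,y_i).
$$
In (1.1) with margin $m$ we have $I_{\rm tot}\le nC_m$. A quantization scheme that outputs $B$ bits in all has $I_{\rm tot}\le B\log 2$.

## 3 Main results

We first construct the link, then give the two estimators, and end with the statistical and computational limits. Throughout, $Z=\langle X,\beta^*\rangle$.

### 3.1 Conditions for success

Let $\Theta$ be uniform on $\mathbb T$. The information carried by $g$ is
$$
I(g)=H\Big(\frac{1+\mathbb E g(\Theta)}2\Big)-\mathbb E\,H\Big(\frac{1+g(\Theta)}2\Big).
$$
It is positive unless $g$ is almost everywhere constant. For (2.1) it equals $C_m$.

**Definition 3.1.** A class $\mathcal G$ of measurable transforms is *admissible* if it is relatively compact in $L^1(\mathbb T)$ and
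$$
\inf_{g\in\mathcal G}I(g)>0,\qquad \inf_{g\in\mathcal G}\,[g(\pi/2)-g(-\pi/2)]>0 .
$$

The last condition is used only for initialization. No smoothness or monotonicity is required. By Helly's theorem, the transforms of Section 2.2 with $I(g)\ge\gamma>0$ form an admissible class.

### 3.2 Multiscale link and score step

Fix $\eta\in(0,1]$, an admissible $\mathcal G$, and a small target $\varepsilon$. Put
$$
h=\eta/40,\qquad T=\log(1/\varepsilon),\qquad r_j=e^{-jh},\qquad \omega_j=1/r_j,\qquad k_1=\lceil T/h\rceil .
$$
We use integers $M$ and $k_0\ge 2M+2$ that depend only on $\eta$ and $\mathcal G$.

Define $z_0$ by $\mathbb P(|Z|>z_0)=h$. Partition $[-z_0,z_0]$ into intervals $J_j$, for $k_0-M\le j\le k_1+M$, of Gaussian mass $w_j=w+\sqrt{r_j}$. The number $w$ is determined by $\sum_j w_j=1-h$. There are at most $T/h$ intervals, and $\sum_j\sqrt{r_j}\le h$ when $k_0$ is large. Hence
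$$
w\ge(1-2h)\,h/T. \tag{3.1}
$$
The folding map is
$$
\varphi(z)=\omega_jz \bmod 2\pi\quad\text{for } z\in J_j,\qquad \varphi(z)=\tfrac\pi2\,\mathrm{sign}(z)\quad\text{for } |z|>z_0 .
$$
It does not depend on $n$, $p$, $s$, or the particular $g\in\mathcal G$.

When the current error is about $r_k$, we use the intervals whose frequency is about $1/r_k$. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, supported in $J_j$, and equal to one at distance at least $r_j$ from the complement of $J_j$. We take $|\chi_j'|\lesssim\omega_j$ and $|\chi_j''|\lesssim\omega_j^2$.

A *dictionary* $\mathcal D$ is a finite set of tuples $\psi=(\psi_l)_{|l|\le M}$, where each $\psi_l(\theta,y)$ is a trigonometric polynomial in $\theta$. Define
$$
\Psi_{k,\psi}(u,y)=\sum_{|l|\le M}\frac{w}{w_{k+l}}\,\chi_{k+l}(u)\,\psi_l(\omega_{k+l}u,y).
$$
Primes denote derivatives in the first argument. The next lemma, together with (3.1), says that every scale receives nearly the average share $I(g)/T$.

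**Lemma 3.2.** There are $M$, $\mathcal D$ and $c>0$, depending only on $\eta$ and $\mathcal G$, such that the following holds for all sufficiently large $k_0$, all $k_1>k_0$, all $g\in\mathcal G$, and $f=g\circ\varphi$.

(a) $\mu_1:=\mathbb E[Zf(Z)]\ge c$.

(b) Let $k_0\le k\le k_1$, let $b$ be a unit vector with $\|b-\beta^*\|_2\le r_k$, and put $U=\langle X,b\rangle$. Then some $\psi\in\mathcal D$ satisfies
$$
\mathbb E\big[2r_k\Psi_{k,\psi}'(U,Y)-\Psi_{k,\psi}(U,Y)^2\big]\ge(1-4h)\,wI(g)/h .
$$

*Proof.* See Section 4.1.

Both algorithms repeat the following *score step*. Given $k$, a vector $b$, and numbers $u_1,\dots,u_n$, compute for each $\psi\in\mathcal D$
$$
\Psi_i=\Psi_{k,\psi}(u_i,y_i),\qquad \hat d=\sum_i\Psi_{k,\psi}'(u_i,y_i),\qquad \hat v=\sum_i\Psi_i^2 .
$$
Select the $\psi$ that maximizes $2r_k\hat d-\hat v$, and return
$$
\tilde b=b-\hat d^{-1}\sum_i\Psi_ix_i .
$$
The selection is score matching (Hyvärinen, 2005), and it needs no knowledge of $g$. An algorithm stops with an arbitrary output if $\hat d\le0$ or if it must normalize a zero vector.

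### 3.3 Dense recovery

We initialize by marginal regression (Plan, Vershynin and Yudovina, 2017). We then add the memory term of approximate message passing (Rangan, 2011) to the score step.

**Algorithm 1 (Dense recovery).**

1. Let $b$ be the normalization of $\sum_{i\le hn}y_ix_i$. Discard these samples, and set $o_i=0$ for the others.
2. For $k=k_0,\dots,k_1-1$, perform the score step with $u_i=\langle x_i,b\rangle+o_i$. Then set $b\leftarrow\tilde b/\|\tilde b\|_2$ and $o_i\leftarrow p\Psi_i/(\hat d\,\|\tilde b\|_2)$.
3. Output $b$.

**Theorem 3.3.** There is $\varepsilon_0=\varepsilon_0(\eta,\mathcal G)>0$ with the following property. Fix $\varepsilon\le\varepsilon_0$ and $g\in\mathcal G$, and let $f=g\circ\varphi$. Suppose $p\to\infty$ and $n/p\to\alpha<\infty$, where
$$
\alpha\ge(1+\eta)\,\frac{\log(1/\varepsilon)}{I(g)} .
$$
Then Algorithm 1 has error at most $\varepsilon$ with probability tending to one, uniformly over unit vectors $\beta^*$.

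*Proof.* See Section 4.2.

Without noise, the error is $2^{-(1-o(1))n/p}$ as $n/p$ grows. No encoding of the sphere into $n$ bits has a better exponent.

### 3.4 Sparse recovery

Let $\lambda=\sqrt{2\log(pn^2)}$, and let $\mathrm{ST}(\cdot\,;\tau)$ denote coordinatewise soft thresholding at level $\tau$.

**Algorithm 2 (Sparse recovery).**

1. Let $b$ be the normalization of $\mathrm{ST}(n^{-1}\sum_iy_ix_i;\ \lambda/\sqrt n)$.
2. For $k=k_0,\dots,k_1-1$, perform the score step with $u_i=\langle x_i,b\rangle$. Then let $b$ be the normalization of $\mathrm{ST}(\tilde b;\ \lambda\sqrt{\hat v}/\hat d)$.
3. Output $b$.

**Theorem 3.4.** There are $\varepsilon_0>0$ and $K_0$, depending only on $\eta$ and $\mathcal G$, with the following property. Let $\varepsilon\le\varepsilon_0$, $g\in\mathcal G$, $f=g\circ\varphi$ and $\beta^*\in\mathcal B$. If $n\ge2$ and
$$
n\ \ge\ s\,\big[(2+\eta)\log p+K_0\log n\big]\,\frac{\log(1/\varepsilon)}{I(g)}, \tag{3.2}
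$$
then Algorithm 2 has error at most $\varepsilon$ with probability at least $1-4/n$.

*Proof.* See Section 4.3.

Both algorithms use $O(np\log(1/\varepsilon))$ real-number operations, and neither takes $g$ or $s$ as input. The term $K_0\log n$ is negligible when $s$ and $\log(1/\varepsilon)$ are $p^{o(1)}$.

### 3.5 Minimax risk

**Theorem 3.5.** Fix $m\in[0,1)$, and let $s\to\infty$ and $\varepsilon\to0$, with any $p\ge s$. The least $n$ for which $\mathcal R(n,m,\mathcal B)\le\varepsilon$ is
$$
(1+o(1))\,\frac{s\log(p/s)+s\log(1/\varepsilon)}{C_m}.
$$

*Proof.* See Section 4.4.

Thus, once the Lipschitz constraint is dropped, there is no transition at $m=0$. The margin enters only through the capacity $C_m$.

### 3.6 Computational lower bound

We now work in the general model (2.2). Put $B=\lceil\log p\rceil$ and $p'=\lfloor(p-1)/B\rfloor$. For $\delta\in(0,1]$, consider two laws for $U\in\mathbb R^n$, a matrix $\mathbf X\in\mathbb R^{n\times p'}$, and responses $y$.

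- Under $\mathbb P_\delta$, the entries of $U$ and $\mathbf X$ are independent standard Gaussians. A set $S\subset[p']$ of size $s-1$ is drawn uniformly, and $v_S=\mathbf 1_S/\sqrt{s-1}$. The response $y_i$ is drawn from $P_i(\cdot\mid\sqrt{1-\delta^2}\,U_i+\delta(\mathbf Xv_S)_i)$.
- Under $\mathbb Q_\delta$, the pair $(U,y)$ has the same law as under $\mathbb P_\delta$, and $\mathbf X$ is an independent standard Gaussian matrix.

A statistic has *column degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q_\delta)$, each depending on $(U,y)$ and on at most $D$ columns of $\mathbf X$. This includes all degree-$D$ polynomials in $\mathbf X$ whose coefficients are square-integrable functions of $(U,y)$.

**Theorem 3.6.** Fix $\eta\in(0,1/2)$. Let $s\to\infty$, and let $n$, $p$, $\varepsilon\in(0,1/3)$ and the kernels $P_i$ vary arbitrarily, subject to one of the conditions
$$
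\begin{aligned}
\text{(i)}\quad& s=p^{o(1)} &&\text{and}\quad I_{\rm tot}\le(2-\eta)\,s\log p\,\log\tfrac1{3\varepsilon},\\
\text{(ii)}\quad& s\le p^{1/2-\eta} &&\text{and}\quad I_{\rm tot}\le\tfrac\eta2\,s\log p\,\log\tfrac1{3\varepsilon}.
\end{aligned}
$$
Put $D=\lfloor(s-1)/(6\log(n+s))^2\rfloor$. Then there is $\delta\in[3\varepsilon,1]$ for which the following hold.

(a) Suppose an estimator has error at most $\varepsilon$ with probability $1-o(1)$, uniformly over $\mathcal B$. Then one call to it and $O(np)$ further operations distinguish $\mathbb P_\delta$ from $\mathbb Q_\delta$, with both error probabilities $o(1)$.

(b) Uniformly over statistics $F\in L^2(\mathbb P_\delta)$ of column degree at most $D$,
$$
|\mathbb E_{\mathbb P_\delta}F-\mathbb E_{\mathbb Q_\delta}F|\le o(1)\Big(\sqrt{\mathrm{Var}_{\mathbb P_\delta}F}+\sqrt{\mathrm{Var}_{\mathbb Q_\delta}F}\Big).
$$

(c) If the coordinates of an estimator $\hat v$ have column degree at most $D$ and $\mathbb E_{\mathbb Q_\delta}\|\hat v\|_2^2\le p^{o(1)}$, then $\mathbb E_{\mathbb P_\delta}\|\hat v-v_S\|_2\ge1-o(1)$.

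*Proof.* See Section 4.5.

The low-degree heuristic (Hopkins, 2018) predicts that (b), with $D\gg\log(np)$, rules out polynomial-time tests. By (a), it then rules out polynomial-time estimation. In (1.1), condition (i) holds for *every* link with margin $m$ once $s=p^{o(1)}$ and
$$
n\le(2-\eta)\,s\log p\,\log\tfrac1{3\varepsilon}\,\big/\,C_m .
$$
This matches Theorem 3.4 for the transform (2.1).

The heuristic fails for some problems with extremely precise responses, where lattice reduction applies (Gamarnik and Zadik, 2018). We therefore invoke it only when $\log(1/\varepsilon)=p^{o(1)}$, so that $I_{\rm tot}\ll\sqrt p$. We do not determine the sharp constant for polynomial sparsity. The lower bound does not cover $s\ge\sqrt p$, feedback, or non-Gaussian designs.

## 4 Proofs

In Sections 4.1–4.3, $K$ and $c$ denote positive constants that depend on $\eta$, $\mathcal G$, $M$ and $\mathcal D$, but not on $k_0$ or $\varepsilon$. We choose $k_0$ after these constants, and we choose $\varepsilon_0$ and $K_0$ last. The letter $W$ denotes an independent standard Gaussian, and $b_\perp$ is the component of $b$ orthogonal to $\beta^*$.

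We use three elementary facts. First, let $G$ be bounded and $2\pi$-periodic with mean zero, and let $\rho$ be integrable with total variation $\mathrm{TV}(\rho)$. Integration by parts gives
$$
\Big|\int G(\omega z)\rho(z)\,dz\Big|\le 2\pi\|G\|_\infty\mathrm{TV}(\rho)/\omega. \tag{4.1}
$$
Second, $(rd-v)^2\ge0$ gives
$$
v/d^2\le r^2/(2rd-v)\qquad\text{whenever } v\ge0 \text{ and } 2rd-v>0. \tag{4.2}
$$
Third, a chord is shorter than the tangent of its angle, so
$$
\big\|\,b/\|b\|_2-\beta^*\big\|_2\le\|b_\perp\|_2/\langle b,\beta^*\rangle\qquad\text{whenever }\langle b,\beta^*\rangle>0. \tag{4.3}
$$

### 4.1 Proof of Lemma 3.2

**Information across scales.** Let $g$ belong to the $L^1$ closure $\overline{\mathcal G}$, and put $g_\tau(\theta)=\mathbb E\,g(\theta+\tau W)$. The functional $I$ is continuous in $L^1$, so $I(g)>0$ and $g$ is not constant. Hence $g_\tau$ is smooth and $|g_\tau|<1$ for $\tau>0$.

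Let $Y^\circ\in\{\pm1\}$ have conditional mean $g(\Theta)$. The pair $(\Theta+\tau W,Y^\circ)$ has density $q_\tau(\theta,y)=(1+yg_\tau(\theta))/2$. Integration by parts shows that its Fisher information satisfies
$$
\mathcal J(\tau):=\mathbb E\frac{g_\tau'(\Theta)^2}{1-g_\tau(\Theta)^2}=\max_\psi\ \mathbb E\big[(2\psi'-\psi^2)(\Theta+\tau W,Y^\circ)\big],
$$
with maximizer $-q_\tau'/q_\tau$.

Suppose we replace $\tau$ by $\tau'<\tau$ and convolve $\psi$ with $\mathcal N(0,\tau^2-\tau'^2)$. The first term is unchanged, and by Jensen's inequality the second moment does not increase. We call this the *smoothing argument*. It shows that $\mathcal J$ is nonincreasing.

Put $\mathcal H(\tau)=\mathbb E\,H((1+g_\tau(\Theta))/2)$. The heat equation $\partial_\tau g_\tau=\tau g_\tau''$ yields de Bruijn's identity $\mathcal H'(\tau)=\tau\mathcal J(\tau)$. Moreover $\mathcal H(\infty)-\mathcal H(0+)=I(g)$. With $\tau_l=e^{lh}$, monotonicity of $\mathcal J$ gives
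$$
I(g)=\int_0^\infty\tau\mathcal J(\tau)\,d\tau\le\frac{e^{2h}-1}{2}\sum_{l\in\mathbb Z}\tau_l^2\mathcal J(\tau_l)\le\frac h{1-2h}\sum_{l\in\mathbb Z}\tau_l^2\mathcal J(\tau_l). \tag{4.4}
$$

**The dictionary.** For a finite tuple $\psi$ and $a\in[0,1]$, define
$$
Q(\psi;g,a)=\sum_l\mathbb E\big[(2\tau_l\psi_l'-\psi_l^2)(\Theta+a\tau_lW,Y^\circ)\big].
$$
Take $\psi_l=-\tau_lq_{\tau_l}'/q_{\tau_l}$ over a large finite range of $l$. By (4.4), at $a=1$ we have
$$
Q(\psi;g,a)>(1-3h)I(g)/h. \tag{4.5}
$$
The smoothing argument gives a tuple satisfying (4.5) for each $a<1$ as well. By approximation in $C^1$, we may take the entries to be trigonometric polynomials with rational coefficients.

For fixed $\psi$, both sides of (4.5) are continuous in $(g,a)$ on the compact set $\overline{\mathcal G}\times[0,1]$. Finitely many tuples therefore suffice for all $(g,a)$. Padding them with zeros to a common range $|l|\le M$ defines $\mathcal D$.

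**From the circle to the line.** Write $r=r_k$ and $U=\sqrt{1-\sigma^2}\,Z+\sigma W$, where $0\le\sigma\le r$ and $W$ is independent of $(Z,Y)$. Let $j=k+l$ with $|l|\le M$, let $F\in\{\psi_l',\psi_l^2\}$, and let $\chi\in\{\chi_j,\chi_j^2\}$. We claim that
$$
\mathbb E[\chi(U)F(\omega_jU,Y)]=w_j\,\mathbb E\,F(\Theta+\omega_j\sigma W,Y^\circ)+O(r). \tag{4.6}
$$
This follows from three replacements, each of which costs at most $Kr$.

1. Replace $\chi(U)$ by $\mathbf 1\{Z\in J_j\}$. Since $|U-Z|\le r^2|Z|+r|W|$, the two differ only when $Z$ is within $Kr(1+|W|)$ of an endpoint of $J_j$.
2. Replace $\omega_jU$ by $\omega_jZ+\omega_j\sigma W$. On $\{Z\in J_j\}$ the difference is at most $\omega_jr^2z_0$, and $F$ is Lipschitz.
3. Replace the phase $\omega_jZ$ by a uniform phase. Apply (4.1) with $\rho$ the Gaussian density restricted to $J_j$, and with $G$ the centered version of $\theta\mapsto\sum_y\frac{1+yg(\theta)}2\mathbb E\,F(\theta+\omega_j\sigma W,y)$.

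The terms of $r\Psi'$ that contain $\chi_j'$ are bounded by $Kw/w_j$ and vanish outside an event of probability $Kr$.

Now multiply (4.6) by $w/w_j$ and sum over $l$. The supports of the $\chi_j$ are disjoint, $(w/w_j)^2\le w/w_j$, and $r/w_j\le K\sqrt r$. Therefore
$$
\mathbb E[2r\Psi_{k,\psi}'-\Psi_{k,\psi}^2]\ge w\,\big[Q(\psi;g,\sigma/r)-K\sqrt r\,\big].
$$
Part (b) follows from (4.5) once $K\sqrt{r_{k_0}}\le\inf_{\mathcal G}I(g)$.

**The first moment.** Let $\bar g=\mathbb E\,g(\Theta)$. Since $\mathbb E[Z\mathbf 1\{|Z|\le z_0\}]=0$,
$$
\mu_1=\frac{e^{-z_0^2/2}}{\sqrt{2\pi}}\,[g(\pi/2)-g(-\pi/2)]+\sum_j\mathbb E\big[Z\mathbf 1\{Z\in J_j\}(g(\omega_jZ)-\bar g)\big].
$$
By (4.1), the last sum has absolute value at most $K\sum_jr_j$. This tends to zero as $k_0\to\infty$, which proves (a). ∎

We record two bounds for later use. Let $E(u)=\sum_l(w/w_{k+l})\mathbf 1\{u\in J_{k+l}\}$. Then $E\le1$, $\mathbb E\,E(U)=(2M+1)w$, and
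$$
|\Psi|+r|\Psi'|+r^2|\Psi''|\le KE(u). \tag{4.7}
$$
Let $a$ be a unit vector. Given $U\in[-z_0,z_0]$, the variable $\langle X,a\rangle$ is Gaussian with mean at most $z_0$ in absolute value and variance at most one. Hence, for every integer $q\ge1$,
$$
\mathbb E|r\Psi'|^q+\mathbb E|\Psi|^{2q}+\mathbb E|\langle X,a\rangle\Psi|^q\le K^q\,q!\,w. \tag{4.8}
$$

### 4.2 Proof of Theorem 3.3

We use the following special case of Theorem 1 and Corollary 2 of Berthier, Montanari and Nguyen (2020). It is obtained by conditioning on the side information and taking linear input denoisers.

**Lemma 4.1 (State evolution).** Let $\mathbf G\in\mathbb R^{n'\times(p-1)}$ have independent standard Gaussian entries, with $n'/p\to\alpha'\in(0,\infty)$. Independently of $\mathbf G$, let $(z_i,y_i)$ be i.i.d. copies of $(Z,Y)$, and let $e^0$ satisfy $\|e^0\|_2\to\sigma_0>0$ in probability. Let $F_t(\xi;z,y)$ be bounded, with two bounded derivatives in $\xi$, and let $\kappa_t>0$. Define recursively
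$$
d_t=\mathbb E\,F_t'(\sigma_tW;Z,Y),\qquad v_t=\mathbb E\,F_t(\sigma_tW;Z,Y)^2,\qquad \sigma_{t+1}^2=\frac{\kappa_t^2v_t}{\alpha'd_t^2},
$$
and assume $d_t>0$. With $F_t$ applied row by row, put $\xi^0=\mathbf Ge^0$ and
$$
e^{t+1}=\kappa_t\Big(e^t-\frac{\mathbf G^\top F_t(\xi^t)}{n'd_t}\Big),\qquad \xi^{t+1}=\mathbf Ge^{t+1}+\frac{\kappa_tF_t(\xi^t)}{\alpha'd_t}.
$$
Then, for each fixed $t$ and each bounded $F$ that is uniformly Lipschitz in $\xi$, we have in probability
$$
\|e^t\|_2\to\sigma_t,\qquad \frac1{n'}\sum_iF(\xi_i^t;z_i,y_i)\to\mathbb E\,F(\sigma_tW;Z,Y).
$$

Let $n'$ be the number of retained samples, so that $\alpha'=(1-h)\alpha$. Identify the orthogonal complement of $\beta^*$ with $\mathbb R^{p-1}$. The retained design matrix is $z\beta^{*\top}+\mathbf G$, where $\mathbf G$ is independent of $(z,y)$ and of the initial point. We start the index in Lemma 4.1 at $k_0$.

**Initialization.** Consider the average of $y_ix_i$ over the discarded samples. Its component along $\beta^*$ tends to $\mu_1\ge c$. The norm of its orthogonal component tends to $(h\alpha)^{-1/2}\le(hT)^{-1/2}$. For small $\varepsilon_0$, the tangent of the initial angle therefore has a limit in $(0,r_{k_0})$.

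**Induction.** First run the algorithm with a prescribed sequence of dictionary elements. Suppose that at step $k$ there are constants $c_k,\sigma_k>0$, with $c_k^2+\sigma_k^2=1$ and $\sigma_k/c_k<r_k$, such that in probability
$$
\|b-c_k\beta^*-e^k\|_2+n^{-1/2}\|u-c_kz-\xi^k\|_2\to0. \tag{4.9}
$$
This holds at $k=k_0$.

For $\psi\in\mathcal D$, set $F_k(\xi;z,y)=\Psi_{k,\psi}(c_kz+\xi,y)$. By Lemma 4.1 and (4.9), $\hat d/n'\to d_k$ and $\hat v/n'\to v_k$. Call $\psi$ *good* if
$$
2r_kd_k-v_k\ge(1-5h)\,wI(g)/h .
$$
By (4.3), Lemma 3.2(b) applies to $U=c_kZ+\sigma_kW$. Since $\mathcal D$ is finite, the empirical maximizer is good with probability tending to one.

Fix a good $\psi$. Then $r_kd_k\ge cw$, so (4.8) shows that $\langle\tilde b,\beta^*\rangle$ tends to
$$
\tilde c=c_k-\mathbb E[Z\Psi]/d_k\ge1-Kr_k .
$$
By (3.1), $2r_kd_k-v_k\ge(1-7h)I(g)/T$. Together with (4.2), this gives
$$
\tilde\sigma^2:=\frac{v_k}{\alpha'd_k^2}\le\frac{r_k^2}{(1+\eta)(1-h)(1-7h)}\le e^{-4h}r_k^2 .
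$$
Also $\tilde\sigma>0$, because $d_k>0$ forces $v_k>0$.

Take $\kappa_k=(\tilde c^2+\tilde\sigma^2)^{-1/2}$ and $c_{k+1}=\kappa_k\tilde c$, so that $\sigma_{k+1}=\kappa_k\tilde\sigma$. The orthogonal part of the algorithm's update is the update in Lemma 4.1, with $d_k$, $\kappa_k$ and $\alpha'$ replaced by the consistent estimates $\hat d/n'$, $1/\|\tilde b\|_2$ and $n'/p$. The design has operator norm $O_{\mathbb P}(\sqrt n)$, and $\Psi$ is bounded and Lipschitz. Hence (4.9) holds at step $k+1$. For large $k_0$ we also have $\sigma_{k+1}/c_{k+1}=\tilde\sigma/\tilde c<e^{-h}r_k=r_{k+1}$.

There are finitely many sequences of dictionary elements. A union bound shows that, with probability tending to one, the actual run follows a good sequence and ends with error less than $r_{k_1}\le\varepsilon$. Rotation invariance gives uniformity in $\beta^*$. ∎

### 4.3 Proof of Theorem 3.4

Let $S\supset\mathrm{supp}(\beta^*)$ have size $s$, and put $N=nw$. By (3.1) and (3.2), $N\ge cK_0s\log n$. For large $K_0$, both $s$ and the number of thresholding steps are at most $n$.

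**Reduction to the support.** As in Wainwright (2009), we compare with an oracle run that sees only the columns in $S$ and uses the same $\lambda$. Its iterates are independent of the other columns.

Condition on the responses and on the columns in $S$. For $j\notin S$, the variable $\sum_i\Psi_ix_{ij}$ is $\mathcal N(0,\hat v)$ at each oracle step, and $\sum_iy_ix_{ij}$ is $\mathcal N(0,n)$. With probability at least $1-npe^{-\lambda^2/2}=1-1/n$, none of these variables exceeds $\lambda$ standard deviations. On that event the actual and oracle runs coincide, by induction. We now work in $\mathbb R^S$.

**Uniform concentration.** Fix a small constant $\zeta>0$. We claim that, with probability at least $1-2/n$, the sums
$$
\sum_ir_k\Psi'(\langle x_i,b\rangle,y_i),\qquad\sum_i\Psi(\langle x_i,b\rangle,y_i)^2,\qquad\sum_i\langle x_i,a\rangle\Psi(\langle x_i,b\rangle,y_i)
$$
are all within $\zeta N$ of their means. The claim is simultaneous over $k$, over $\Psi=\Psi_{k,\psi}$ with $\psi\in\mathcal D$, and over unit vectors $a,b\in\mathbb R^S$ with $\|b-\beta^*\|_2\le r_k$.

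For fixed parameters, (4.8) and Bernstein's inequality bound the probability of a deviation $\zeta N/2$ by $2e^{-c\zeta^2N}$.

By Markov's inequality, $\sum_i(1+\|x_{i,S}\|_2^2)\le2n^3$ with probability at least $1-1/n$. On that event, (4.7) shows that the sums are $Kn^3$-Lipschitz in $((b-\beta^*)/r_k,\,a)$. The same is true of their means. An $n^{-4}$-net of these pairs has at most $(3n^4)^{2s}$ points. For large $K_0$, a union bound over the net, $k$ and $\psi$ proves the claim.

**Initialization.** The vector $y_ix_{i,S}$ is sub-Gaussian with mean $\mu_1\beta^*$. With probability at least $1-1/n$, its average is within $K\sqrt{(s+\log n)/n}$ of that mean. Thresholding moves the average by at most $\lambda\sqrt{s/n}$. By (3.2), both errors are at most $K/\sqrt T$. Lemma 3.2(a) and (4.3) then give $\|b-\beta^*\|_2\le r_{k_0}$ for small $\varepsilon_0$.

**One step.** Suppose $\|b-\beta^*\|_2\le r=r_k$, and take $3\zeta\le\inf_{\mathcal G}I(g)$. By Lemma 3.2(b), concentration and (3.1), the selected $\psi$ satisfies
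$$
2r\hat d-\hat v\ \ge\ (1-5h)NI(g)/h\ \ge\ (1-7h)\,nI(g)/T. \tag{4.10}
$$
In particular $r\hat d\ge cN$.

Let $\Gamma=\sum_i\Psi_ix_{i,S}$. Since $X_\perp$ is independent of $(Z,Y)$, Stein's lemma gives $\mathbb E[X_\perp\Psi]=\mathbb E[\Psi']\,b_\perp$ for each fixed $b$ and $\psi$. Concentration, the bound $\|b_\perp\|_2\le r$, and (4.8) now give
$$
\|\Gamma_\perp-\hat d\,b_\perp\|_2\le2\zeta N,\qquad|\langle\Gamma,\beta^*\rangle|\le KN .
$$
Consequently $\|\tilde b_\perp\|_2\le K\zeta r$ and $\langle\tilde b,\beta^*\rangle\ge1-Kr$.

For $K_0\ge6$, (3.2) implies $nI(g)/T\ge(1+\eta/2)s\lambda^2$. By (4.2) and (4.10), the squared distance moved by thresholding is at most
$$
\frac{s\lambda^2\hat v}{\hat d^2}\le\frac{r^2}{(1+\eta/2)(1-7h)}\le e^{-4h}r^2 .
$$
By (4.3), the new error is at most $r(e^{-2h}+K\zeta)/(1-Kr)$. This is at most $e^{-h}r=r_{k+1}$ when $\zeta$ is small and $k_0$ is large.

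The final error is therefore at most $r_{k_1}\le\varepsilon$. The failure probabilities sum to $4/n$. ∎

### 4.4 Proof of Theorem 3.5

Put $H_0=s\log(p/(s\varepsilon))$ and fix $\eta\in(0,1)$. Note that $s=o(H_0)$. In this section $K$ and $c$ are absolute constants.

**Upper bound.** Let $q(u)=\mathrm{sign}(\sin u)$ and $f(z)=(1-m)q(\omega z)$. For a unit vector $b$ with $\langle b,\beta^*\rangle=\rho$, put
$$
\mathrm{err}(b)=\mathbb P\big(Y\ne q(\omega\langle X,b\rangle)\big)=\tfrac12-\tfrac{1-m}2\gamma(\rho),\qquad\gamma(\rho)=\mathbb E[q(\omega Z)\,q(\omega\langle X,b\rangle)] .
$$
Since $q$ is odd, its Hermite expansion gives $\gamma(\rho)\le0$ for $\rho\le0$. If $\rho\ge0$ and $\|b-\beta^*\|_2\ge\varepsilon/2$, then $1-\rho^2\ge\varepsilon^2/8$. Conditioning on $Z$ and applying (4.1) then gives $|\gamma(\rho)|\le K/(\omega\varepsilon)$.

Fix a small $a>0$ and take $\omega=K/(a\varepsilon)$. Every $b$ at distance at least $\varepsilon/2$ from $\beta^*$ now has $\mathrm{err}(b)\ge1/2-a$.

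For nearby vectors, consider separately the event that $\omega Z$ is within $t$ of $\pi\mathbb Z$. This gives, for any $t>0$,
$$
\mathbb P\big(q(\omega Z)\ne q(\omega\langle X,b\rangle)\big)\le Kt+\omega\|b-\beta^*\|_2/t .
$$
Hence $\mathrm{err}(b)\le m/2+a$ whenever $\|b-\beta^*\|_2\le ca^3\varepsilon$.

Take a $ca^3\varepsilon$-net of $\mathcal B$ with $e^{(1+o(1))H_0}$ points. Return the point $b$ with the fewest disagreements $y_i\ne q(\omega\langle x_i,b\rangle)$. By the Hoeffding and Chernoff bounds, its error exceeds $\varepsilon/2$ with probability at most
$$
e^{-2a^2n}+\exp\Big((1+o(1))H_0-n\,\mathrm{kl}\big(\tfrac m2+2a\,\big\|\,\tfrac12-a\big)\Big).
$$
The binary divergence tends to $C_m$ as $a\to0$. For $n\ge(1+\eta)H_0/C_m$ and small $a$, this probability is $e^{-\Omega(H_0)}\le\varepsilon^{\Omega(s)}\le\varepsilon/4$. The risk is therefore at most $\varepsilon$.

**Lower bound.** Draw a uniform support $S$ of size $s$. Draw $\beta^*$ uniformly among unit vectors supported on $S$ whose entries on $S$ all have magnitude at least $1/(2\sqrt s)$. These vectors occupy a fraction at least $c^s$ of the sphere in $\mathbb R^S$, as one sees by normalizing a Gaussian vector whose entries all have magnitude in $[1,2]$.

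Any two such vectors in a ball of radius $t$ share at least $(1-16t^2)s$ support points. Every ball of small radius $t$ therefore has prior mass at most
$$
\pi_t=2^s(s/p)^{(1-16t^2)s}\cdot K^st^{s-1}.
$$
For $t=3\varepsilon/\eta$, we have $\log(1/\pi_t)=(1-o(1))H_0$.

For every link with margin $m$, the mutual information between $\beta^*$ and the data is at most $nC_m$. Fano's inequality gives
$$
\mathbb P(\|\hat\beta-\beta^*\|_2\le t)\le\frac{nC_m+\log2}{\log(1/\pi_t)}.
$$
If $n\le(1-\eta)H_0/C_m$, the risk is eventually at least $\eta t/2=3\varepsilon/2$. ∎

### 4.5 Proof of Theorem 3.6

**Choice of scale.** Let $(V_u)_{0\le u\le1}$ be a standard Brownian motion, and draw $Y_i$ from $P_i(\cdot\mid V_1)$. Define
$$
\mathcal I(t)=\sum_iI\big(Y_i;\,V_{1-e^{-2t}}\big),\qquad t\ge0 .
$$
Then $\mathcal I(0)=0$, and $\mathcal I(t)\le I_{\rm tot}$ by data processing.

Put $T'=\log(1/(3\varepsilon))$. The function $\mathcal I(t)-I_{\rm tot}t/T'$ vanishes at $0$ and is nonpositive for $t\ge T'$. We can therefore choose $t\in[0,T']$ at which it is within $1$ of its supremum over $[0,\infty)$. For this $t$,
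$$
\mathcal I(t+u)-\mathcal I(t)\le I_{\rm tot}\,u/T'+1\qquad\text{for all }u\ge0. \tag{4.11}
$$
Set $\delta=e^{-t}\in[3\varepsilon,1]$, and write $\mathbb P=\mathbb P_\delta$ and $\mathbb Q=\mathbb Q_\delta$.

**Proof of (a).** Build an $n\times p$ design whose first column is $U$. Place $\mathbf X$ in a uniformly random one of $B$ disjoint blocks of $p'$ further columns. Fill the remaining columns with fresh Gaussians. Run the estimator, and declare $\mathbb P$ if the block on which $\hat\beta$ has the largest norm is the one holding $\mathbf X$.

Under $\mathbb P$, the input follows (2.2) with $\beta^*=\sqrt{1-\delta^2}\,e_1+\delta v_S\in\mathcal B$, where $v_S$ sits in the chosen block. An error of at most $\varepsilon\le\delta/3$ identifies that block. Under $\mathbb Q$, the chosen position is independent of the input, so the test declares $\mathbb P$ with probability at most $1/B$.

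**Information in a few columns.** Fix $S$ and a subset $A\subset S$ of size $k$, where $1\le k\le D$. Put $\rho=k/(s-1)$. Let $L_A$ be the density of $(U,y,\mathbf X_A)$ under $\mathbb P(\cdot\mid S)$ relative to $\mathbb Q$. The density $L_S$, defined in the same way, exists because $I_{\rm tot}<\infty$. These densities factor over rows, and we write $L_A=\prod_iL_{A,i}$.

Revealing $U_i$ leaves variance $\delta^2$ in the channel input. Revealing also the entries in $A$ leaves variance $\delta^2(1-\rho)$. In each case, $y_i$ depends on what is revealed only through the corresponding partial sum. By the chain rule and (4.11),
$$
\mathrm{KL}_k:=\mathbb E_{\mathbb Q}[L_A\log L_A]=\mathcal I\big(t-\tfrac12\log(1-\rho)\big)-\mathcal I(t)\le(1+o(1))\frac{kI_{\rm tot}}{2sT'}+1. \tag{4.12}
$$
This is uniform in $k\le D$, because $D/s\to0$.

**From information to moments.** We claim that, for every $\theta\in(0,1]$,
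$$
\mathbb E_{\mathbb Q}L_A^{1+\theta}\le\exp\big(\theta(1+\theta)2^\theta\,\mathrm{KL}_k+1\big). \tag{4.13}
$$

Let $\xi_i=k^{-1/2}\sum_{j\in A}X_{ij}$ and $W_i=(\mathbf Xv_S)_i$. Under $\mathbb P(\cdot\mid S)$, these are standard Gaussians with correlation $\sqrt\rho$. By Mehler's formula, their density relative to an independent pair is
$$
\ell(\xi,w)=\sum_{j\ge0}\rho^{j/2}\,\mathrm{He}_j(\xi)\,\mathrm{He}_j(w),
$$
where the Hermite polynomials $\mathrm{He}_j$ are orthonormal. Given $W_i$, the pair $(U_i,y_i)$ is independent of the $i$th row of $\mathbf X$. Hence
$$
L_{A,i}=\int\ell(\xi_i,w)\,\mathbb P(W_i\in dw\mid U_i,y_i).
$$

Put $q=\log(n+s)$, so that $q\ge2$ eventually and $q\sqrt\rho\le1/6$. Under $\mathbb Q$, the variable $\xi_i$ is independent of $(U_i,y_i)$. Jensen's inequality and the hypercontractive bound $\|\mathrm{He}_j\|_q\le(q-1)^{j/2}$ give
$$
\|L_{A,i}-1\|_{L^q(\mathbb Q)}\le\|\ell-1\|_q\le\sum_{j\ge1}(q\sqrt\rho)^j\le1/e. \tag{4.14}
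$$
This bound does not depend on the channel.

Next, for all $x\ge0$,
$$
x^{1+\theta}-1-(1+\theta)(x-1)\le\theta(1+\theta)2^\theta(x\log x-x+1)+|x-1|^q .
$$
For $x\le2$, compare second derivatives of the left side and of the first term on the right; both vanish to first order at $x=1$. For $x>2$, the left side is at most $(x-1)^2\le(x-1)^q$.

Apply this inequality to $x=L_{A,i}$, take expectations, and multiply over $i$. By (4.14), the last terms contribute at most $ne^{-q}\le1$ to the exponent. This proves (4.13).

**Truncation.** In case (i), put $\Lambda=p^{1-\eta/4}$. Let $\mathcal E_S$ be the event that $L_A\le\Lambda^{|A|}$ for all $A\subset S$ with $1\le|A|\le D$.

By (4.12), $\mathrm{KL}_k\le(1-\eta/2+o(1))k\log p$. Choose $\theta>0$ so that $(1+\theta)2^\theta(1-\eta/2)<1-\eta/4$. Then (4.13) gives, for some $c=c(\eta)>0$,
$$
\mathbb P(L_A>\Lambda^k\mid S)\le\Lambda^{-\theta k}\,\mathbb E_{\mathbb Q}L_A^{1+\theta}\le p^{-ck}.
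$$
Since $s=p^{o(1)}$, it follows that $\mathbb P(\mathcal E_S^c)\le\sum_{k\ge1}(sp^{-c})^k=o(1)$.

In case (ii), put $\Lambda=p^{3\eta/2}$ and let $\mathcal E_S$ be the whole space. Here (4.12) gives $\mathrm{KL}_k\le(\eta/4+o(1))k\log p$. Taking $\theta=1$ in (4.13) gives $\mathbb E_{\mathbb Q}L_A^2\le\Lambda^k$.

Let $\mathbb E_A$ denote conditional expectation under $\mathbb Q$ given $(U,y,\mathbf X_A)$, and put $\tilde L_S=L_S\mathbf 1_{\mathcal E_S}$. Let $A\subset S$ with $1\le|A|\le D$. In case (i) we have $0\le\mathbb E_A\tilde L_S\le L_A\mathbf 1\{L_A\le\Lambda^{|A|}\}$. In case (ii) we have $\mathbb E_A\tilde L_S=L_A$. In both cases, therefore,
$$
\|\mathbb E_A\tilde L_S\|_{L^2(\mathbb Q)}^2\le\Lambda^{|A|},\qquad s^2\Lambda/p'\le p^{-\eta/4+o(1)}. \tag{4.15}
$$

**Proof of (b).** Under $\mathbb Q$, the columns are independent given $(U,y)$. The Efron–Stein operators
$$
\Pi_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathbb E_{A'}
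$$
are thus mutually orthogonal projections. A statistic of column degree at most $D$ satisfies $F=\sum_{|A|\le D}\Pi_AF$.

The function $\Pi_A\tilde L_S$ vanishes unless $A\subset S$, which has probability at most $(s/p')^{|A|}$. Write $\mathrm{Av}_S$ for the average over $S$. By (4.15) and the triangle inequality,
$$
\sum_{1\le|A|\le D}\big\|\mathrm{Av}_S\,\Pi_A\tilde L_S\big\|_{L^2(\mathbb Q)}^2\le\sum_{k\ge1}\binom{p'}k\Big(\frac s{p'}\Big)^{2k}\Lambda^k\le e^{s^2\Lambda/p'}-1\le p^{-\eta/4+o(1)}. \tag{4.16}
$$

By symmetry, $\Pi_\emptyset\tilde L_S$ does not depend on $S$. It takes values in $[0,1]$ and has mean $1-o(1)$, so it tends to $1$ in $L^2(\mathbb Q)$.

Center $F$ so that $\mathbb E_{\mathbb Q}F=0$. By Cauchy–Schwarz,
$$
\big|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E_S}]\big|=\Big|\sum_{|A|\le D}\mathbb E_{\mathbb Q}\big[\Pi_AF\cdot\mathrm{Av}_S\,\Pi_A\tilde L_S\big]\Big|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}F}.
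$$
A second application of Cauchy–Schwarz gives
$$
\mathbb P(\mathcal E_S)\,|\mathbb E_{\mathbb P}F|\le\big|\mathbb E_{\mathbb P}[F\mathbf 1_{\mathcal E_S}]\big|+\sqrt{\mathbb P(\mathcal E_S^c)\,\mathrm{Var}_{\mathbb P}F}.
$$
Together these prove (b).

**Proof of (c).** Since $\|v_S\|_2=1$, the bound (4.16) also holds for the vector-valued functions $\mathrm{Av}_S[v_S\Pi_A\tilde L_S]$. The term with $A=\emptyset$ has squared norm at most $\|\mathrm{Av}_S\,v_S\|_2^2\le s/p'$. Hence
$$
\mathbb E_{\mathbb P}\big[\langle\hat v,v_S\rangle\mathbf 1_{\mathcal E_S}\big]\le p^{-\eta/8+o(1)}\sqrt{\mathbb E_{\mathbb Q}\|\hat v\|_2^2}=o(1).
$$
Finally, $\|\hat v-v_S\|_2\ge(1-\langle\hat v,v_S\rangle)\mathbf 1_{\mathcal E_S}$. Taking expectations proves (c). ∎
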